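# Revenue-Optimal Mechanisms via Virtual Market Clearing for Value Maximizers with Private Budgets and RoS Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine revenue-optimal dominant-strategy mechanisms for value maximizers whose budgets and Return-on-Spend (RoS) targets are both private. Valuations are public, types are independent across buyers, and the numbers of buyers and heterogeneous items are arbitrary. For this model, Liu, Shen and Wang showed that market clearing earns half of the first-best revenue.

We show that the optimal mechanism also clears the market, but with *virtual bids*. The virtual bid for a buyer's $s$-th unit of value is its ironed expected marginal payment, conditional on the unit price it can afford for $s$ units. The resulting mechanism is optimal among deterministic mechanisms that respond continuously to budgets. This holds for any target distribution and an independent budget with an increasing generalized failure rate. A second form of ironing gives the optimum over all randomized mechanisms, for arbitrary joint distributions of budget and target. In both cases we obtain an exact formula for the optimal revenue and exactly truthful mechanisms that come arbitrarily close to it. Without a distributional assumption, the deterministic problem is NP-hard.

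## 1 Introduction

An advertiser on an auto-bidding platform reports two numbers, a budget and an RoS target. It wants as much value as those two constraints allow. The platform can predict the value of each impression, but it has to elicit the constraints. The basic design question is the one Myerson (1981) answered for quasi-linear bidders: which truthful mechanism earns the most?

Earlier answers remove part of the problem. Balseiro et al. (2021) omit budgets, Balseiro et al. (2022) make them public, and Balseiro et al. (2024) treat a single buyer. With both constraints private, Xing et al. (2023) characterize truthfulness and explain why optimizing over their characterization is difficult. Liu, Shen and Wang (2026) take a market perspective instead. They clear the market with an extended Eisenberg-Gale program and obtain half of the first-best revenue. Their mechanism can lose a factor of two against the best truthful mechanism, even with one item and i.i.d. buyers (Example 1).

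In this paper, we show that the market perspective leads to the optimum. Myerson's argument does not apply directly, for three reasons:

- Types have two dimensions, and which one matters depends on how much the buyer receives.
- Revenue is not linear in the allocation, because a buyer pays nothing more once its budget is spent.
- A buyer can trade one constraint against the other, for example by reporting a looser target and a smaller budget.

We resolve these difficulties by selling value one unit at a time. The seller would like to give a buyer its $s$-th unit only if the buyer still has budget to pay for it. We show that a truthful mechanism that is continuous in the budget cannot use this information. Its decision can depend only on the unit price that the buyer can afford for $s$ units. Each unit therefore poses a one-dimensional screening problem, although different units order the types differently. We iron these problems separately and show that their solutions combine into one concave program for the whole market.

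### 1.1 Main Results

1. **The optimal mechanism.** We define a virtual Eisenberg-Gale program. For regular priors, its expected value equals the optimal revenue of deterministic truthful mechanisms that are continuous in the budget. An arbitrarily small perturbation of the program gives an exactly truthful mechanism (Theorem 1). Continuity is equivalent to buyers having nothing to gain by throttling their campaigns (Lemma 1). Regular priors include any target distribution paired with an independent uniform, exponential, gamma, Weibull, lognormal or Pareto budget (Lemma 2).

2. **Public budgets.** When budgets are public, the virtual bids have a closed form. The mechanism is then optimal among all truthful mechanisms, including randomized ones, for any number of buyers and any target distributions (Corollary 1).

3. **Arbitrary priors.** For any joint distribution of each buyer's budget and target, we determine the optimal revenue over all randomized truthful mechanisms (Theorem 2). The deterministic problem is NP-hard at this level of generality, with or without continuity (Theorem 3).

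We do not determine the optimum over *discontinuous deterministic* mechanisms for regular private budgets. It lies between the values given by Theorems 1 and 2.

### 1.2 Related Work

**Mechanism design for auto-bidders.** See Aggarwal et al. (2024) for a survey. The closest optimality result is the target-clipping mechanism of Balseiro et al. (2022) for public budgets, which Lu et al. (2023) describe as solving the case of at most two buyers. The clipping structure in Corollary 1 is due to Balseiro et al. Charging each buyer the most it can afford is the payment rule of Xing et al. (2023). Lu et al. (2023) and Jiang and Skoulakis (2026) give approximation guarantees in related models. We know of no earlier optimal mechanism for several value maximizers with both constraints private.

**Other constrained buyers.** Che and Gale (2000), Pai and Vohra (2014), and Devanur and Weinberg (2017) study utility maximizers with private budgets. Berzack et al. (2026) extend ironed virtual welfare maximization to constrained single-parameter buyers. Zhuang et al. (2026) study utility maximizers with private return-on-investment constraints, and also use a small perturbation to restore truthfulness at ties. Deterring over-reports by a random charge, as we do in Section 4, is an idea used by Bhattacharya et al. (2010).

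**Fisher markets and the Eisenberg-Gale program.** Our program modifies that of Liu et al. (2026), which builds on Eisenberg and Gale (1959) and is closely related to first-price pacing (Conitzer et al., 2022). Alimohammadi et al. (2023) study the incentives of first-price auctions with uniform bidding. Caragiannis et al. (2026) prove a one-half revenue guarantee for first-price pacing.

**Ironing.** Treating each marginal unit as a separate market follows the demand-profile method of Wilson (1993) and the generalized ironing of Toikka (2011). Our ironed bids are isotonic regressions in the sense of Brunk (1965); see Bedard et al. (2023) for multivariate ironing. We nest maximizers using arguments of the kind developed by Topkis (1978) and Quah and Strulovici (2009). A related interval condition for one-dimensional screening appears in *Ironing without Concavity* (2026). Our contribution is to identify the order on types that truthfulness imposes at each quantity, and to show that the ironed problems combine into a truthful multi-buyer mechanism. We prove all the ironing facts that we use.

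## 2 Preliminaries

A seller allocates $m$ divisible items to $n$ buyers.

### 2.1 Valuations and Financial Constraints

Buyer $i$ has a public valuation $v_{i,j}\ge0$ for item $j$, and $V_i=\sum_j v_{i,j}>0$. An allocation $x\ge 0$ satisfies $\sum_i x_{i,j}\le1$ for every $j$ and gives buyer $i$ the value $u_i=\sum_j v_{i,j}x_{i,j}$. The set $\mathcal U$ of attainable value vectors is compact and convex.

Buyer $i$ privately knows its budget $\lambda_i$ and its RoS target $\tau_i$. We work with $r_i=1/\tau_i$, the most it will pay per unit of value. Its type is
$$\theta_i=(\lambda_i,r_i)\in\Theta=(0,\infty)\times\mathcal R.$$
Here $\mathcal R$ is either $(0,1]$, as in Liu et al. (2026), or $(0,\infty)$. Types are drawn independently from known distributions $F_i$ with $\mathbb E[r_i]<\infty$. Atoms are allowed. We drop the index $i$ when discussing one buyer.

For a type $\theta=(\lambda,r)$ and a quantity of value $s>0$, define
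$$
\ell_\theta(s)=\min\{\lambda,rs\},\qquad
w_\theta(s)=\min\{r,\lambda/s\},\qquad
y_\theta(s)=r\,\mathbf 1\{rs<\lambda\}.
$$
These are the largest affordable payment, the largest affordable unit price, and the marginal payment. We set $\ell_\theta(0)=0$, so that
$$
\ell_\theta(u)=\int_0^u y_\theta(s)\,ds. \tag{1}
$$

### 2.2 Mechanism

**Definition 1 (Mechanism).** A deterministic mechanism maps each profile of reported types to a fractional allocation and payments $t_i\ge0$. A randomized mechanism maps each profile to a lottery over such outcomes. All maps are Borel measurable.

### 2.3 Buyer Utility, Individual Rationality, and Incentive Compatibility

Type $\theta$ can *afford* an outcome $(u,t)$ if $t\le\ell_\theta(u)$. Its utility is $u$ if the outcome is affordable and $-\infty$ otherwise. Its utility for a lottery is the expected value if the outcome is almost surely affordable, and $-\infty$ otherwise.

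**Definition 2 (Truthfulness).** A mechanism is individually rational (IR) if a truthful report always gives nonnegative utility. It is incentive compatible (IC) if a truthful report maximizes utility for all reports of the other buyers. It is *truthful* if it is both.

### 2.4 Continuity in the Budget

A buyer can also *throttle*, by running its campaign for only a fraction $\gamma$ of the time. This scales its value and its payment by $\gamma$.

**Definition 3 (Continuity and Throttle-Proofness).** Consider a deterministic truthful mechanism. Let $u(\theta)$ and $t(\theta)$ be one buyer's value and payment when the other reports are fixed. The mechanism is

- *continuous* if $u(\lambda,r)$ is continuous in $\lambda$ for every $r$;
- *throttle-proof* if $u(\theta)\ge\gamma u(\theta')$ whenever $\gamma\in(0,1]$ and $\theta$ can afford $(\gamma u(\theta'),\gamma t(\theta'))$.

Each condition must hold for every buyer and all reports of the others.

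Let $\mathrm{OPT}^{c}\le\mathrm{OPT}^{d}\le\mathrm{OPT}^{r}$ be the suprema of expected revenue over continuous, deterministic, and randomized truthful mechanisms, respectively.

## 3 The Virtual Eisenberg-Gale Market and the Optimal Mechanism

We first identify the information that a continuous mechanism can use. We then define the virtual bids and the program, and verify truthfulness and optimality. Omitted proofs are in the Appendix.

### 3.1 Virtual Bids

An *upper interval* is a subset $U$ of $(0,\infty)$, possibly empty, that contains every number larger than one of its members. For $s>0$, let
$$\mathcal P_s=\big\{\{\theta:w_\theta(s)\in U\}: U\text{ is an upper interval}\big\}.$$

**Lemma 1 (Structure of Continuous Mechanisms).** A deterministic truthful mechanism is continuous if and only if it is throttle-proof. In that case, for fixed reports of the others, $\{\theta:u(\theta)\ge s\}\in\mathcal P_s$ for every $s>0$.

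Suppose the $s$-th unit costs the seller $c$. By (1), selling it to a set $A$ of types yields the profit
$$J_{s,c}(A)=\mathbb E\big[(y_\theta(s)-c)\mathbf 1_A\big].$$
An ironed bid records the highest cost at which a type is still served.

**Definition 4 (Ironed Bid).** For each $s>0$, let $\mathcal L_s$ be a family of Borel sets of types that contains $\emptyset$ and $\Theta$ and is closed under countable unions and intersections. A Borel function $X(s,\theta)\in[0,r]$ is an *ironed bid* for $(\mathcal L_s)$ if:

- it is nonincreasing in $s$; and
- for all but countably many $s$, and for all $c>0$, the set $\{\theta:X(s,\theta)>c\}$ belongs to $\mathcal L_s$ and maximizes $J_{s,c}$ over $\mathcal L_s$.

**Definition 5 (Virtual Bid Function).** A function $\varphi$ on $(0,\infty)^2$ is a *virtual bid function* for a buyer if:

- **(V1)** $0\le\varphi(s,w)\le w$, and $\varphi$ is nonincreasing in $s$ and nondecreasing and right-continuous in $w$;
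- **(V2)** $X(s,\theta)=\varphi(s,w_\theta(s))$ is an ironed bid for $(\mathcal P_s)$.

Such a function exists under a diminishing-returns condition on the prior.

**Definition 6 (Regular Prior).** A prior is *regular* if, for every interval $I\subseteq(0,\infty)$,
$$a(s,I)=\mathbb E[\,y_\theta(s)\mid w_\theta(s)\in I\,]$$
is nonincreasing in $s$. We set $a(s,I)=0$ when the conditioning event has probability zero.

**Lemma 2 (Sufficient Condition for Regularity).** Suppose $\lambda$ and $r$ are independent and $z\mapsto\Pr[\lambda\ge e^z]$ is log-concave. Then the prior is regular, whatever the distribution of $r$.

For a budget with a density $f$, this is the standard condition that the generalized failure rate $\eta_\lambda(z)=zf(z)/\Pr[\lambda\ge z]$ is nondecreasing (Lariviere, 2006). It holds for all monotone hazard rate distributions and for the families listed in Section 1.1. The log-concavity condition also holds for point masses.

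**Lemma 3 (Existence of Virtual Bids).** Every regular prior has a virtual bid function.

The construction is explicit. Let $\pi(s,c)$ be the left endpoint of the smallest upper interval of unit prices that maximizes $J_{s,c}$. Then $\varphi(s,w)=\sup\{c>0:\pi(s,c)\le w\}$, with $\sup\emptyset=0$.

### 3.2 The Virtual Eisenberg-Gale Convex Program

Given ironed bids $X_i$, reports $\theta_i$, and $\varepsilon\ge0$, let $b_i(s)=X_i(s,\theta_i)-\varepsilon s$. The program is
$$
\max_{u\in\mathcal U}\ \sum_{i=1}^n\int_0^{u_i}b_i(s)\,ds. \tag{V-EG}
$$

We call $\varepsilon$ *admissible* if $\varepsilon>0$. We also call $\varepsilon=0$ admissible if each $X_i$ comes from a virtual bid function that is strictly decreasing in $s$. For admissible $\varepsilon$, the objective is strictly concave. The solution is then unique and depends measurably on the reports.

**Remark 1 (Relation to Market Clearing).** In the program of Liu et al. (2026), buyer $i$ contributes $\max_{d\ge0}\{\lambda_i\log(u_i+d)-d/\tau_i\}$. The derivative of this term in $u_i$ is $w_{\theta_i}(u_i)$. Their program therefore has the form (V-EG) with $\varphi_i(s,w)=w$ and $\varepsilon=0$.

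Uniform bidding carries over. The optimality conditions of (V-EG) give multipliers $\mu_i$, between the one-sided limits of $b_i$ at $u_i$, such that item $j$ goes only to buyers with the highest $\mu_iv_{i,j}$.

**Lemma 4 (Exchange).** Let $\varepsilon$ be admissible and fix the other buyers' reports. Suppose two reports of a buyer have bid curves $b,b'$ and receive values $u<u'$ in (V-EG). Then $b(u+)\le b'(u'-)$. In particular, $b(s)<b'(s)$ for every $s\in(u,u')$.

### 3.3 The Virtual Market-Clearing Mechanism

**Definition 7 (Virtual Market-Clearing Mechanism).** Given virtual bid functions $\varphi_i$ and an admissible $\varepsilon$, the mechanism $\mathcal M_\varepsilon$ acts on reports $\theta_1,\dots,\theta_n$ as follows.

- **Allocation Rule:** Solve (V-EG) with $X_i(s,\theta_i)=\varphi_i(s,w_{\theta_i}(s))$ and deliver the resulting values $u_i$.
- **Payment Rule:** Charge buyer $i$ the amount $\ell_{\theta_i}(u_i)=\min\{\lambda_i,u_i/\tau_i\}$.

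**Lemma 5 (Truthfulness).** $\mathcal M_\varepsilon$ is truthful and continuous.

The proof uses only (V1). The mechanism therefore remains truthful if the seller's prior is wrong.

### 3.4 Revenue Optimality

The next lemma plays the role of Myerson's payment identity.

**Lemma 6 (Revenue and Virtual Surplus).** Let $X$ be an ironed bid of buyer $i$ for $(\mathcal L_s)$, and let $u:\Theta\to[0,V_i]$ be Borel.

(a) If $\{u\ge s\}\in\mathcal L_s$ for all $s>0$, then
$$\mathbb E\,\ell_\theta(u(\theta))\le\mathbb E\int_0^{u(\theta)}X(s,\theta)\,ds.$$

(b) The two sides are equal if $u(\theta)$ is the buyer's value in (V-EG), for admissible $\varepsilon$ and fixed reports of the others.

We can now state the main result.

**Theorem 1 (Optimal Mechanism).** Suppose every buyer has a virtual bid function $\varphi_i$, as is the case when all priors are regular. Then
$$
\mathrm{OPT}^{c}=\mathbb E\left[\max_{u\in\mathcal U}\sum_{i=1}^n\int_0^{u_i}\varphi_i\Big(s,\min\Big\{\frac1{\tau_i},\frac{\lambda_i}{s}\Big\}\Big)\,ds\right]. \tag{2}
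$$
For every $\varepsilon>0$, the mechanism $\mathcal M_\varepsilon$ is truthful and continuous, and earns at least $\mathrm{OPT}^c-\frac\varepsilon2\sum_iV_i^2$. If every $\varphi_i$ is strictly decreasing in $s$, then $\mathcal M_0$ is truthful and continuous, and earns exactly $\mathrm{OPT}^c$.

*Proof.* Let $W$ be the right-hand side of (2), and take any continuous truthful mechanism. By IR, buyer $i$ pays at most $\ell_{\theta_i}(u_i)$. Conditioning on the other types leaves the distribution of $\theta_i$ unchanged. Lemmas 1 and 6(a) therefore bound the buyer's expected payment by its expected virtual surplus. Summing over buyers gives $\mathrm{OPT}^c\le W$.

For admissible $\varepsilon$, Lemma 5 shows that $\mathcal M_\varepsilon$ is truthful and continuous. By Lemma 6(b), its revenue equals its expected virtual surplus. The perturbation lowers the objective by $\frac\varepsilon2\sum_iu_i^2$, which lies between $0$ and $\frac\varepsilon2\sum_iV_i^2$. The revenue is thus at least $W-\frac\varepsilon2\sum_iV_i^2$. Letting $\varepsilon\downarrow0$ proves (2). ∎

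**Remark 2 (Closed Forms).** Suppose $\lambda$ and $r$ are independent and have densities, with generalized failure rates $\eta_\lambda$ and $\eta_r$. By Bayes' rule,
$$
\mathbb E[\,y_\theta(s)\mid w_\theta(s)=w\,]=w\cdot\frac{\eta_r(w)}{\eta_r(w)+\eta_\lambda(sw)}.
$$
Call this function $g$. Then $J_{s,c}(A)=\mathbb E[(g(s,w_\theta(s))-c)\mathbf 1_A]$ for $A\in\mathcal P_s$. So $g$ is a virtual bid function whenever it satisfies (V1).

For example, if $\lambda_i$ and $r_i$ are exponential, then
$$\varphi_i(s,w)=\frac{w}{1+s\,\mathbb E[r_i]/\mathbb E[\lambda_i]},$$
and $\mathcal M_0$ attains $\mathrm{OPT}^c$. The seller discounts a buyer's market-clearing bid more heavily the more value that buyer receives.

**Remark 3 (Role of $\varepsilon$).** The perturbation removes ties between flat bid curves. At such a tie, even the unperturbed market-clearing mechanism can be manipulated (Example 2).

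With public budgets, no restriction on the competing mechanisms is needed.

**Corollary 1 (Public Budgets).** Suppose each $\lambda_i$ is public and buyers report only their targets. Let $\kappa_i(s)$ be the smallest $k\ge0$ satisfying
$$
\mathbb E\big[(r_i-k)_+\mathbf 1\{r_is<\lambda_i\}\big]=k\Pr[r_is\ge\lambda_i].
$$
Then $\varphi_i(s,w)=\min\{w,\kappa_i(s)\}$ is a virtual bid function. The right-hand side of (2) is the optimal revenue over all randomized truthful mechanisms, and the deterministic mechanisms $\mathcal M_\varepsilon$ approach it.

## 4 Optimal Mechanisms for Arbitrary Priors

We now allow any joint distribution of a buyer's budget and target.

### 4.1 The Optimal Randomized Mechanism

For buyer $i$, write $\theta'\preceq\theta$ if $\ell_{\theta'}\le\ell_\theta$ on $[0,V_i]$. Let $\mathcal Q$ be the family of Borel sets of types that are upward closed under $\preceq$. Randomization lets the seller choose from $\mathcal Q$ in place of $\mathcal P_s$. Since $\mathcal Q$ does not depend on $s$, regularity is no longer needed.

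**Lemma 7 (Ironing for Arbitrary Priors).** Every prior has an ironed bid $\psi(s,\theta)$ for the families $\mathcal L_s=\mathcal Q$ such that $\psi(s,\theta')\le\psi(s,\theta)$ for all $s$ whenever $\theta'\preceq\theta$.

**Definition 8 (Audited Mechanism).** For $\varepsilon>0$ and $\delta\in(0,1)$, the mechanism $\mathcal M_{\varepsilon,\delta}$ acts as follows.

- With probability $1-\delta$, it allocates according to (V-EG) with $X_i=\psi_i$.
- With probability $\delta$, it draws a uniformly random buyer and a uniform $\xi\in[0,1]$. That buyer receives a fraction $\xi$ of every item.

In both cases, a buyer that reports $\theta_i$ and receives $u_i$ pays $\ell_{\theta_i}(u_i)$.

**Theorem 2 (Optimal Randomized Mechanism).** For arbitrary priors $F_1,\dots,F_n$,
$$
\mathrm{OPT}^{r}=\mathbb E\left[\max_{u\in\mathcal U}\sum_{i=1}^n\int_0^{u_i}\psi_i(s,\theta_i)\,ds\right]. \tag{3}
$$
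The mechanism $\mathcal M_{\varepsilon,\delta}$ is truthful and earns at least $(1-\delta)\big(\mathrm{OPT}^r-\frac\varepsilon2\sum_iV_i^2\big)$.

**Remark 4 (Role of the Audit).** The audit relies on constraints being hard, so that any chance of violating one is unacceptable. Theorem 1 and Corollary 1 use no such device.

### 4.2 Hardness for Deterministic Mechanisms

The last result shows that a distributional assumption is needed for a tractable deterministic solution.

**Theorem 3 (Hardness without Regularity).** Consider either the deterministic truthful mechanisms or the continuous ones. Unless P = NP, no polynomial-time algorithm implements, for every market and prior, a mechanism in that class whose revenue is within $1/(1200n^3)$ of the optimum of the class. This holds even for valuations in $\{0,1\}$ and i.i.d. types supported on two points.

## References

- Aggarwal, G., et al. (2024). Auto-bidding and auctions in online advertising: A survey. arXiv:2408.07685.
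- Alimohammadi, Y., A. Mehta, and A. Perlroth (2023). Incentive compatibility in the auto-bidding world. *EC*.
- Balseiro, S., Y. Deng, J. Mao, V. Mirrokni, and S. Zuo (2021). The landscape of auto-bidding auctions: Value versus utility maximization. *EC*.
- Balseiro, S., Y. Deng, J. Mao, V. Mirrokni, and S. Zuo (2022). Optimal mechanisms for value maximizers with budget constraints via target clipping. *EC*.
- Balseiro, S., Y. Deng, J. Mao, V. Mirrokni, and S. Zuo (2024). Optimal mechanisms for a value maximizer: The futility of screening targets. *EC*.
- Bedard, N., J. Goeree, and N. Sun (2023). Multivariate majorization in principal-agents models. arXiv:2308.13804.
- Berzack, B., R. Oshman, and I. Talgam-Cohen (2026). Optimal auction design for constrained buyers. arXiv:2606.30776.
- Bhattacharya, S., V. Conitzer, K. Munagala, and L. Xia (2010). Incentive compatible budget elicitation in multi-unit auctions. *SODA*.
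- Brunk, H. D. (1965). Conditional expectation given a σ-lattice and applications. *Annals of Mathematical Statistics* 36.
- Caragiannis, I., A. B. Ipsen, and S. Skoulakis (2026). Revenue guarantees in autobidding platforms. arXiv:2602.14815.
- Che, Y.-K., and I. Gale (2000). The optimal mechanism for selling to a budget-constrained buyer. *Journal of Economic Theory* 92.
- Conitzer, V., et al. (2022). Pacing equilibrium in first price auction markets. *Management Science* 68.
- Devanur, N., and S. M. Weinberg (2017). The optimal mechanism for selling to a budget constrained buyer: The general case. *EC*.
- Eisenberg, E., and D. Gale (1959). Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics* 30.
- Garey, M., and D. Johnson (1979). *Computers and Intractability*. Freeman.
- *Ironing without Concavity* (2026). arXiv:2612.15823.
- Jiang, Z., and S. Skoulakis (2026). Revenue guarantee of anonymous pricing for mixed bidders: Bridging value and utility maximizers. arXiv:2606.30162.
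- Lariviere, M. (2006). A note on probability distributions with increasing generalized failure rates. *Operations Research* 54.
- Liu, X., W. Shen, and Z. Wang (2026). Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085.
- Lu, P., C. Xu, and R. Zhang (2023). Auction design for value maximizers with budget and return-on-spend constraints. arXiv:2307.04302.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- Pai, M., and R. Vohra (2014). Optimal auctions with financially constrained buyers. *Journal of Economic Theory* 150.
- Quah, J., and B. Strulovici (2009). Comparative statics, informativeness, and the interval dominance order. *Econometrica* 77.
- Toikka, J. (2011). Ironing without control. *Journal of Economic Theory* 146.
- Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.
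- Wilson, R. (1993). *Nonlinear Pricing*. Oxford University Press.
- Xing, Y., et al. (2023). Truthful auctions for automated bidding in online advertising. arXiv:2301.13020.
- Zhuang, Z., Q. Yu, Y. Wang, K. Wang, and Z. Wang (2026). Auction design with ROI-constrained bidders: Truthfulness and revenue maximization. arXiv:2609.16522.

## 5 Appendix

### 5.1 Example 1: Market Clearing Can Lose Half of the Optimum

There are $k^2$ buyers and one item, which each buyer values at $1$. Every budget is $1/k$. Independently, each buyer has $r=k$ with probability $1/k$ and $r=1$ otherwise. (Dividing all monetary amounts by $k$ makes every target at least $1$.)

Splitting the item equally and charging $\ell_{\theta_i}(1/k^2)$ is truthful and continuous. It earns $2-1/k$ in expectation.

Let $N$ be the number of buyers with $r=k$. Only they can buy at a price above $1$, so the market-clearing revenue is at most $\max\{1,N/k\}$. Since $N$ has mean $k$ and variance at most $k$, the expected revenue is at most $1+1/\sqrt k$.

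### 5.2 Example 2: Manipulation at a Tie

Two buyers value one item at $1$, and both have $\lambda=1$ and $\tau=2$. The market-clearing price is $1/2$, and one buyer receives at most half of the item. If that buyer reports $\lambda=0.45$ and $\tau=1$, it receives $0.9$ and pays $0.45$. This satisfies both of its true constraints. The incentive compatibility statement of Liu et al. (2026) therefore needs a qualification at exact ties.

### 5.3 Omitted Proofs of Section 3

#### 5.3.1 Proof of Lemma 1

*Continuity implies throttle-proofness.* Let $(u',t')$ be the outcome of $\theta'$. Suppose $\theta$ can afford $(\gamma u',\gamma t')$, and put $s=\gamma u'$. We may assume $s>0$. Let $w=w_\theta(s)\in\mathcal R$, so that $t'\le wu'$, and let $h(\lambda)=u(\lambda,w)$.

Type $(wu',w)$ can afford $(u',t')$, so IC gives $h(wu')\ge u'\ge s$. Suppose $h(ws)<s$. By continuity, some type $(\lambda,w)$ receives exactly $s$, and by IR it pays at most $ws$. Type $(ws,w)$ can afford that outcome, contradicting IC. Hence $h(ws)\ge s$.

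Both coordinates of $\theta$ are at least those of $(ws,w)$. So $\theta$ can afford the outcome of that type, and $u(\theta)\ge s$.

*Throttle-proofness implies continuity.* For $\gamma\in(0,1]$,
$$\gamma u(\lambda,r)\le u(\gamma\lambda,r)\le u(\lambda,r).$$
The first inequality follows from throttle-proofness and IR, and the second from IC and IR. Together they give continuity in $\lambda$.

*The threshold property.* Suppose $u'=u(\theta')\ge s$ and $w_\theta(s)\ge w_{\theta'}(s)$. With $\gamma=s/u'$, IR gives
$$\gamma t(\theta')\le s\,w_{\theta'}(u')\le s\,w_{\theta'}(s)\le\ell_\theta(s).$$
By throttle-proofness, $u(\theta)\ge s$. Thus $\{u\ge s\}\in\mathcal P_s$. ∎

#### 5.3.2 Proof of Lemma 2

For an upper interval $W$, let $\beta_s(W)=\Pr[\lambda/s\in W]$. For upper intervals $W\subseteq U$ and $s<s'$, we have
$$\beta_s(W)\beta_{s'}(U)\ge\beta_{s'}(W)\beta_s(U). \tag{4}$$
If both intervals contain their left endpoints, (4) follows from log-concavity. Indeed, on the logarithmic scale, the two thresholds on the left lie between the two on the right and have the same sum. Other nonempty intervals are increasing limits of such intervals, and the case $W=\emptyset$ is trivial.

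Write $I=U\setminus U'$ for upper intervals $U'\subseteq U$. Fix $s<s'$. We may assume $a(s',I)>0$, which gives $\beta_s(U)\ge\beta_{s'}(U)>0$.

For $z\in\{s,s'\}$, put $q_z(W)=\beta_z(W)/\beta_z(U)$. By independence, $\Pr[w_\theta(z)\in W]=\Pr[r\in W]\,\beta_z(W)$. Also, $y_\theta(z)$ is nonzero exactly when $\lambda/z>r$, and then $y_\theta(z)=w_\theta(z)=r$. Therefore
$$
a(z,I)=\frac{\mathbb E\big[r\,\mathbf 1\{r\in I\}\,q_z((r,\infty))\big]}{\Pr[r\in U]-\Pr[r\in U']\,q_z(U')}.
$$
By (4), the numerator at $s$ is at least the numerator at $s'$. Both are thus positive, which forces both denominators to be positive. Again by (4), the denominator at $s$ is at most the denominator at $s'$. Hence $a(s,I)\ge a(s',I)$. ∎

#### 5.3.3 Proof of Lemma 3

For an upper interval $U$, abbreviate $J_{s,c}(\{w_\theta(s)\in U\})$ to $J_{s,c}(U)$. Throughout, $c>0$.

**Step 1: There is a smallest maximizer.** Upper intervals are totally ordered by inclusion. A maximizing sequence therefore has a monotone subsequence, whose limit is a maximizer by dominated convergence. The intersection $M(s,c)$ of all maximizers is the limit of a nonincreasing sequence of maximizers, so it is a maximizer too.

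Since $y_\theta(s)\le w_\theta(s)$, removing $(0,c]$ from an interval does not lower $J_{s,c}$. Hence $\pi(s,c)=\inf M(s,c)\ge c$, where $\inf\emptyset=\infty$.

**Step 2: $\pi$ is nondecreasing in both arguments.** Let $s\le s'$ and $c\le c'$. Suppose $I=M(s',c')\setminus M(s,c)$ is nonempty. Minimality of $M(s',c')$ gives $a(s',I)>c'$. Regularity then gives $a(s,I)>c$. Adding $I$ to $M(s,c)$ strictly increases $J_{s,c}$, a contradiction.

**Step 3: Property (V1).** Let $\varphi(s,w)$ be the length of the interval $\{c>0:\pi(s,c)\le w\}$. Steps 1 and 2 give the bounds and the monotonicity in (V1). As $w'\downarrow w$, the intervals for $w'$ decrease to the interval for $w$, which gives right-continuity. These properties also make $\varphi$ jointly Borel.

**Step 4: Property (V2).** Let $A(s,c)=\{\theta:w_\theta(s)\ge\pi(s,c)\}$. This set contains $\{w_\theta(s)\in M(s,c)\}$, and each additional type has $w_\theta(s)=\pi(s,c)$. Such a type has either $y_\theta(s)=\pi(s,c)\ge c$ or $\lambda=s\pi(s,c)$. So $A(s,c)$ is a maximizer unless $s\pi(s,c)$ is an atom of the budget distribution.

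For fixed $c$, the map $s\mapsto s\pi(s,c)$ is strictly increasing wherever it is finite. It therefore meets an atom for only countably many $s$. Outside a countable set of $s$, it follows that $A(s,c)$ is a maximizer for all rational $c>0$.

For such $s$ and any real $c>0$,
$$\{\varphi(s,w_\theta(s))>c\}=\bigcup_{c'\in\mathbb Q,\ c'>c}A(s,c').$$
This is an increasing limit of maximizers as $c'\downarrow c$. Since $|J_{s,c'}-J_{s,c}|\le c'-c$ on every set, the limit maximizes $J_{s,c}$. ∎

#### 5.3.4 Proof of Lemma 4

The segment joining the two optimal value vectors lies in $\mathcal U$. Parametrize it by the buyer's value $z\in[u,u']$. Let $H(z)$ be the other buyers' total objective along the segment, which is concave.

Optimality of the two endpoints for their respective reports gives
$$b(u+)+H'(u+)\le0\le b'(u'-)+H'(u'-).$$
Since $H'(u'-)\le H'(u+)$, we obtain $b(u+)\le b'(u'-)$. The last claim follows because both bid curves are strictly decreasing. ∎

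#### 5.3.5 Proof of Lemma 5

IR follows from the payment rule. Fix the other reports. Let the true type $\theta$ receive $u$, and let a report $\theta'$ receive $u'>u$. The report $\theta'$ pays the unit price $w'=w_{\theta'}(u')$.

Suppose $\theta$ can afford some quantity $s\in(u,u']$ at that unit price, that is, $w_\theta(s)\ge w'$. Let $B(z,w)=\varphi(z,w)-\varepsilon z$, which is strictly decreasing in $z$. Let $b,b'$ be the bid curves of $\theta,\theta'$, and choose $u<z_0<z_1<s$. Since $w_\theta(z_0)\ge w'$,
$$b(u+)\ge b(z_0)\ge B(z_0,w')>B(z_1,w').$$

As $z\uparrow u'$, the price $w_{\theta'}(z)$ decreases to $w'$. Monotonicity in the first argument and right-continuity in the second give
$$b'(u'-)\le\lim_{z\uparrow u'}B(z_1,w_{\theta'}(z))=B(z_1,w').$$
Hence $b(u+)>b'(u'-)$, contradicting Lemma 4.

The case $s=u'$ proves IC. The general case proves throttle-proofness, and continuity follows from Lemma 1. ∎

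#### 5.3.6 Proof of Lemma 6

We first establish the two properties of ironing that we need.

**Lemma 8.** Fix an $s$ that is not exceptional in Definition 4, and write $X=X(s,\cdot)$ and $Y=y_\theta(s)$. Then $\mathbb E[Y\mathbf 1_A]\le\mathbb E[X\mathbf 1_A]$ for every $A\in\mathcal L_s$. Equality holds for $A=\{X\in C\}$ whenever $C\subseteq[0,\infty)$ is upward closed.

*Proof.* Fix $\eta>0$. Let $A_0=\Theta$. For $k\ge1$, let $A_k=\{X>k\eta\}$ and $D_k=A_{k-1}\setminus A_k$. The sets $D_k$ partition $\Theta$, and $(k-1)\eta\le X\le k\eta$ on $D_k$.

Let $A\in\mathcal L_s$. At cost $k\eta$, the set $A_k$ is at least as profitable as $A_k\cup(A\cap A_{k-1})$. Hence
$$\mathbb E[Y\mathbf 1_{A\cap D_k}]\le k\eta\Pr[A\cap D_k]\le\mathbb E[(X+\eta)\mathbf 1_{A\cap D_k}].$$
Summing over $k$ and letting $\eta\downarrow0$ proves the inequality.

For $k\ge2$, the set $A_{k-1}$ is at least as profitable as $A_k$ at cost $(k-1)\eta$. Hence
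$$\mathbb E[Y\mathbf 1_{D_k}]\ge(k-1)\eta\Pr[D_k]\ge\mathbb E[(X-\eta)\mathbf 1_{D_k}].$$
This also holds for $k=1$, since $Y\ge0$. Summing over all $k$ and letting $\eta\downarrow0$ gives equality for $A=\Theta$. Taking $\eta=c/N$, summing over $k>N$, and letting $N\to\infty$ gives equality for $A=\{X>c\}$ with $c>0$. Every other set $\{X\in C\}$ is a monotone limit of these. Dominated convergence applies because $0\le X,Y\le r$. ∎

We now prove Lemma 6. By (1) and Fubini's theorem,
$$
\mathbb E\int_0^{u(\theta)}X(s,\theta)\,ds-\mathbb E\,\ell_\theta(u(\theta))
=\int_0^{V_i}\mathbb E\big[(X(s,\theta)-y_\theta(s))\mathbf 1\{u(\theta)\ge s\}\big]\,ds. \tag{5}
$$
Under the hypothesis of (a), Lemma 8 makes the integrand nonnegative for almost every $s$.

For (b), fix a nonexceptional $s$ with $\Pr[u(\theta)=s]=0$. This excludes only countably many $s$. By Lemma 4,
$$u(\theta)<s<u(\theta')\quad\Longrightarrow\quad X(s,\theta)<X(s,\theta').$$
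Let $C$ consist of the numbers that are at least $X(s,\theta')$ for some $\theta'$ with $u(\theta')>s$. Then $C$ is upward closed, and
$$\{u>s\}\subseteq\{X(s,\cdot)\in C\}\subseteq\{u\ge s\}.$$
These three sets agree up to a null set. By Lemma 8, the integrand in (5) is zero. ∎

#### 5.3.7 Proof of Corollary 1

Define
$$H_s(k)=\mathbb E[(r-k)_+\mathbf 1\{rs<\lambda\}]-k\Pr[rs\ge\lambda].$$
This function is continuous in $k$ and nonincreasing in both $k$ and $s$. Moreover, $H_s(0)\ge0\ge H_s(\lambda/s)$. So $\kappa(s)$ exists, is at most $\lambda/s$, and is nonincreasing. This proves (V1).

Consider a set $A=\{w_\theta(s)\in U\}\in\mathcal P_s$. If $\lambda/s\notin U$, then $A$ is null. Otherwise $A$ contains every type with the public budget and $rs\ge\lambda$, so $J_{s,c}(A)\le H_s(c)$. Thus $J_{s,c}(A)\le\max\{0,H_s(c)\}$.

For $c<\kappa(s)$, this bound is attained by $\{w_\theta(s)>c\}$. For $c\ge\kappa(s)$, it is attained by $\emptyset$. These are exactly the sets $\{\varphi(s,w_\theta(s))>c\}$, which proves (V2).

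Now take any randomized truthful mechanism and fix the other reports. A buyer can always afford to report a smaller $r$, so its expected value $\bar u(r)$ is nondecreasing. By IR and Jensen's inequality, its expected payment is at most $\ell_\theta(\bar u(r))$.

Write $\{\bar u\ge s\}=\{r\in U\}$ for an upper interval $U$. If $\lambda/s\in U$, this event equals $\{w_\theta(s)\in U\}$ and Lemma 8 applies. Otherwise $y_\theta(s)=0$ on the event. In both cases the integrand in (5) is nonnegative for almost every $s$.

The vector of expected values lies in $\mathcal U$, so the revenue is at most the right-hand side of (2). By Theorem 1, $\mathcal M_\varepsilon$ approaches this bound. ∎

### 5.4 Omitted Proofs of Section 4

#### 5.4.1 Proof of Lemma 7

**Step 1: Maximizers exist.** For $J=J_{s,c}$ we have $J(A\cup A')+J(A\cap A')=J(A)+J(A')$. So if $A,A'\in\mathcal Q$ are within $\alpha,\alpha'$ of the supremum, their union is within $\alpha+\alpha'$. Choose $A_k$ within $2^{-k}$ of the supremum. By dominated convergence, $\bigcap_N\bigcup_{k\ge N}A_k$ attains it.

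The set $\{r>c\}$ belongs to $\mathcal Q$, because $r$ is the slope of $\ell_\theta$ at zero. Intersecting with this set does not lower $J_{s,c}$. For each pair of positive rationals $(s,c)$, we can therefore fix a maximizer $A_{s,c}\subseteq\{r>c\}$.

**Step 2: Maximizers can be nested.** Let $A$ maximize $J_{s,c}$ and let $A'$ maximize $J_{s',c'}$, where $s'\ge s$ and $c'\ge c$. Since $y_\theta$ is nonincreasing,
$$
J_{s,c}(A\cup A')-J_{s,c}(A)\ge J_{s',c'}(A'\setminus A)=J_{s',c'}(A')-J_{s',c'}(A\cap A')\ge0.
$$
So $A\cup A'$ also maximizes $J_{s,c}$. For rational $(s,c)$, it follows that
$$\widehat A_{s,c}=\bigcup_{s'\ge s,\ c'\ge c}A_{s',c'}$$
maximizes $J_{s,c}$, where the union is over rational pairs.

**Step 3: Definition of $\psi$.** Let $\psi(s,\theta)$ be the supremum of the rationals $c'$ such that $\theta\in A_{s',c'}$ for some rational $s'>s$, with $\sup\emptyset=0$. This function is Borel, lies in $[0,r]$, is nonincreasing in $s$, and respects $\preceq$.

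Fix real $s,c>0$, and take strictly decreasing rational sequences $s_k\to s$ and $c_k\to c$. The sets $\widehat A_{s_k,c_k}$ increase to $\{\psi(s,\cdot)>c\}$. Also $\mathbb E|y_\theta(s_k)-y_\theta(s)|\to0$, because $y_\theta$ is right-continuous and bounded by $r$. Hence $J_{s_k,c_k}\to J_{s,c}$ uniformly over sets, and the limit set maximizes $J_{s,c}$. ∎

#### 5.4.2 Proof of Theorem 2

Let $W$ be the right-hand side of (3).

*Upper bound.* Take a randomized truthful mechanism and fix the other reports. Let $\bar u(\theta)$ be the buyer's expected value. If $\theta'\preceq\theta$, then $\theta$ can almost surely afford the outcome of $\theta'$, so IC gives $\bar u(\theta)\ge\bar u(\theta')$. Thus $\{\bar u\ge s\}\in\mathcal Q$ for every $s$.

By IR and Jensen's inequality, the expected payment is at most $\ell_\theta(\bar u(\theta))$. Apply Lemma 6(a) and sum over buyers. The vector of expected values lies in $\mathcal U$, so the revenue is at most $W$.

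*Truthfulness.* IR follows from the payment rule. Suppose type $\theta$ reports $\theta'$.

If $\theta'\not\preceq\theta$, then $\ell_{\theta'}>\ell_\theta$ on a subinterval of $[0,V_i]$ of positive length. The audit violates the buyer's constraints with positive probability, so its utility is $-\infty$.

If $\theta'\preceq\theta$, the reported bid curve is pointwise no higher than the true one. By Lemma 4, the report cannot increase the buyer's value in (V-EG). Its value in the audit does not depend on the report.

*Revenue.* By Lemma 6(b), the first branch earns its expected virtual surplus, which is at least $W-\frac\varepsilon2\sum_iV_i^2$. Payments in the audit are nonnegative. Letting $\varepsilon,\delta\downarrow0$ proves (3). ∎

#### 5.4.3 Proof of Theorem 3

Finding a maximum independent set in a cubic graph is NP-hard (Garey and Johnson, 1979). Given such a graph on $n$ vertices, create one buyer per vertex. Each edge is an item worth $1$ to its two endpoints. Each buyer also has a private item worth $1$. All other valuations are zero. Thus $V_i=4$, and the total value delivered is at most $T=5n/2$.

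The two types are $L=(4,1)$ and $H=(11/3,4)$. We will divide all monetary amounts by $4$ at the end, which makes both targets at least $1$. Note that $\ell_L(s)=s$ on $[0,4]$ and $\ell_H(s)=11/3$ for $s\ge1$.

One of the two types is *rare* and has probability $\delta=1/(24n^3)$. For a given mechanism, let $R_0$ be the revenue when no buyer has the rare type, and let $R_i$ be the revenue when only buyer $i$ has it. Put
$$p_0=(1-\delta)^n,\qquad p_1=\delta(1-\delta)^{n-1}\ge\delta/2,\qquad Q=p_0R_0+p_1\sum_iR_i.$$
The remaining profiles contribute between $0$ and $4n\binom n2\delta^2\le\delta/12$ to the expected revenue.

Let $z_i$ be buyer $i$'s value when no buyer has the rare type, and let $S=\{i:z_i\ge11/3\}$. Each member of $S$ holds at least $2/3$ of every incident edge, so $S$ is independent. Let $S^*$ be a maximum independent set.

**Case 1: Continuous mechanisms.** Let $L$ be rare. Let $z_i'$ be buyer $i$'s value when it alone has type $L$. For $s\le11/3$ we have $w_H(s)\ge w_L(s)$, so Lemma 1 gives $z_i\ge\min\{z_i',11/3\}$. Hence $z_i'\le z_i+\frac13\mathbf 1\{i\in S\}$. Also $R_0\le11n/3$ and $R_i\le11(n-1)/3+z_i'$. Therefore
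$$
Q\le p_0\frac{11n}3+p_1\Big(\frac{11n(n-1)}3+T+\frac{|S|}3\Big). \tag{6}
$$

We construct a mechanism that attains this bound with $|S^*|$ in place of $|S|$. Start from an allocation that gives every buyer its private item and gives each member of $S^*$ a fraction $8/9$ of each incident edge. Give all remaining edge supply to endpoints outside $S^*$. Call the resulting values $z_i^*$. They sum to $T$, and $z_i^*=11/3$ on $S^*$.

Set a cap $\bar z_i=4$ for $i\in S^*$. For $i\notin S^*$, set $\bar z_i=z_i^*$ if every member of $S^*$ reports $H$, and $\bar z_i=1$ otherwise. A buyer reporting $\theta=(\lambda,r)$ receives $u=\min\{\lambda,\bar z_i\}\mathbf 1\{r\ge1\}$ and pays $\ell_\theta(u)$.

This mechanism is feasible and continuous. It is truthful because a buyer's cap does not depend on its own report, and every outcome costs at least $1$ per unit. In the profiles counted by $Q$, every $H$ buyer pays $11/3$, and a lone $L$ buyer pays $z_i^*+\frac13\mathbf 1\{i\in S^*\}$. The bound is therefore attained.

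**Case 2: All deterministic mechanisms.** Let $H$ be rare. Then $R_0\le\sum_iz_i\le T$.

If $i\notin S$, type $H$ can afford the outcome of type $L$ and so receives at least $z_i$. This gives $R_i\le11/3+T-z_i$. If $i\in S$, the others cannot use $i$'s private item, so $R_i\le11/3+T-1\le11/3+T-z_i+3$. Since $p_0\ge p_1$,
$$
Q\le(p_0-p_1)T+p_1\big(n(11/3+T)+3|S|\big). \tag{7}
$$

To attain this bound with $|S^*|$, give every buyer its private item. A member of $S^*$ also receives its three edges if its report $\theta$ satisfies $\ell_\theta(4)\ge4$. Every remaining edge goes to a fixed endpoint outside $S^*$. Each buyer pays the most that its report allows.

A buyer outside $S^*$ cannot affect its own value. A member of $S^*$ can obtain its edges only by paying at least $4$, and a truthful report obtains them whenever it can afford that. So the mechanism is truthful. It has $R_0=T$ and $R_i=11/3+T-z_i+3\cdot\mathbf 1\{i\in S^*\}$, which attains the bound.

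**Conclusion.** In either case, suppose $|S|<|S^*|$. By (6) or (7), $Q$ falls short of an attainable value by at least $p_1/3\ge\delta/6$. The expected revenue is then at least $\delta/12$ below the optimum. After dividing monetary amounts by $4$, this gap is $1/(1152n^3)$.

A mechanism within $1/(1200n^3)$ of the optimum must therefore have $|S|=|S^*|$. Evaluating it on the single profile with no rare type yields a maximum independent set. ∎
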